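\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}.}
\newcommand{\vn}{\mathsf{vn}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Virtual Nodes and Commute Time: A Proof From One Step of the Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual node (VN) gives a message passing network a cheap channel between distant parts of a graph. Southern, Di Giovanni, Bronstein and Lutzeyer quantified its effect on oversquashing by expressing the resulting change in commute time through the Laplacian spectrum of the input graph. Their proof passes through effective resistance, the Laplacian pseudoinverse and a diagonalization of the augmented graph. We prove the full theorem, both pairwise and on average, with none of these. A visit to the VN is a two-step jump to a uniformly random node, so a single equation on the original nodes describes the hitting times with and without the VN. Summing this equation against a shifted eigenvector gives the formula. The argument uses only the Markov property and the eigenbasis that appears in the statement. It also gives one-way hitting times and covers any number of VNs.
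\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) \citep{gilmer} move information along the edges of a graph, one hop per layer. When many messages must cross a narrow part of the graph, little of each survives, an effect called oversquashing \citep{alon}. \citet{digiovanni} tied this effect to random walks: the depth an MPNN needs to make two nodes interact strongly grows with the commute time between them.

\xhdr{Virtual Nodes} A common remedy is to attach one extra node, the virtual node (VN), to every node of the input. The main theorem of \citet[Theorem 3.1]{southern} determines exactly what this does to commute times, and their analysis of oversquashing rests on it. The answer involves only the Laplacian eigenvalues and eigenvectors of the input graph. The derivations we know of nevertheless go through the Laplacian of the enlarged graph and some form of its inverse.

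\xhdr{Contributions} We give a proof that starts from the definition of the walk and works on the original node set throughout.
\begin{itemize}
\item In Section~\ref{sec:main} we state the theorem and explain the two observations that prove it. The complete proof, in Appendix~\ref{app:proofs}, needs no lemma and cites no result about commute times or resistances. The same lines handle several VNs, one-way hitting times and a self-loop at the VN.
\item In Section~\ref{sec:compare} we identify the steps that this removes, both from the original proof and from the shortest self-contained proof we can assemble from earlier work.
\end{itemize}

\section{Preliminaries and Related Work}\label{sec:prelim}

\xhdr{Graphs and Their Spectrum} Throughout, $G=(V,E)$ is a connected simple graph on $n\geq 2$ nodes. Node $x$ has neighborhood $N_x$ and degree $d_x$, and $d\in\mathbb{R}^V$ is the vector of degrees. The Laplacian $\Lap=\mathbf{D}-\mathbf{A}$ is the symmetric matrix acting by $(\Lap f)(x)=d_xf(x)-\sum_{y\in N_x}f(y)$. We fix orthonormal eigenvectors $v_0,\ldots,v_{n-1}$ of $\Lap$ with eigenvalues $0=\lambda_0<\lambda_1\leq\cdots\leq\lambda_{n-1}$. The vector $v_0$ is constant, so the entries of every other $v_\ell$ sum to zero. We write $\ip{f}{g}=\sum_{x\in V}f(x)g(x)$ and $\Mean(f)=\frac1n\sum_{x\in V}f(x)$.

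\xhdr{Random Walks With Virtual Nodes} For an integer $s\geq0$, form $G_s$ by adding $s$ new nodes to $G$, each with neighborhood $V$. The random walk on $G_s$ moves to a uniformly chosen neighbor at every step. For $x,j\in V$, the \emph{hitting time} $T_j(x)$ is the expected number of steps needed to reach $j$ from $x$. Thus $T_j$ is a vector in $\mathbb{R}^V$ with $T_j(j)=0$; we leave its dependence on $s$ implicit. Its entries are finite, because from any node the walk reaches $j$ within $n$ steps with probability at least $(n+s)^{-n}$. The \emph{commute time} is
\[
\tau_s(i,j)=T_j(i)+T_i(j).
\]
In the notation of \citet{southern}, $G_\vn=G_1$, $\tau=\tau_0$ and $\tau_\vn=\tau_1$.

\xhdr{Commute Time and Effective Resistance} \citet{chandra} proved that commute time equals effective resistance multiplied by twice the number of edges. Two ideas in our proof come from theirs: conditioning on the first step gives a Laplacian equation for $T_j$, and the degree term cancels in $T_j-T_i$. \citet{lovasz} gives spectral formulas for hitting and commute times in terms of the normalized adjacency matrix. A short derivation in terms of the pseudoinverse $\Lap^\dagger$ appears in \citet[Theorems 2.5 and 2.6]{rupchin}, who follow Sidford.

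\xhdr{Cones and Joins} In graph theory, $G_\vn$ is the cone over $G$, and its resistances were known well before the study of VNs. \citet[Proposition 13]{chebotarev} expressed them through $(\Lap+\mathbf{I})^{-1}$. \citet{yang} treated joins; see also \citet[Lemmas 2.7 and 3.1]{sun}. Their formula gives the resistance between $i,j\in V$ in $G_s$ as $\sum_{\ell\geq1}(v_\ell(i)-v_\ell(j))^2/(\lambda_\ell+s)$. Eliminating a node from a resistor network is known as Kron reduction \citep{dorfler}. Our two-step jump is the random-walk form of this operation, with the elapsed time retained.

\xhdr{Outline of This Work} None of these results is assumed below. Section~\ref{sec:main} contains the statements, Section~\ref{sec:compare} the comparison with earlier arguments, and Appendix~\ref{app:proofs} the proofs.

\section{Virtual Nodes and Commute Time}\label{sec:main}

A VN shortens routes between nodes, but it also adds edges on which the walk can spend time. The following theorem gives the net effect.

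\begin{theorem}[{\citealp[Theorem 3.1]{southern}}]\label{thm:main}
For all $i,j\in V$,
\begin{equation}\label{eq:pair}
\tau_\vn(i,j)-\tau(i,j)=2|E|\sum_{\ell=1}^{n-1}\frac{1}{\lambda_\ell(\lambda_\ell+1)}\Big(\frac{n}{|E|}\lambda_\ell-1\Big)\big(v_\ell(i)-v_\ell(j)\big)^2.
\end{equation}
Averaging over ordered pairs of nodes gives
\begin{equation}\label{eq:average}
\frac1{n^2}\sum_{i,j\in V}\big(\tau_\vn(i,j)-\tau(i,j)\big)=\frac{4|E|}{n}\sum_{\ell=1}^{n-1}\frac{1}{\lambda_\ell(\lambda_\ell+1)}\Big(\frac{n}{|E|}\lambda_\ell-1\Big).
\end{equation}
\end{theorem}

The proof rests on two observations. First, a walk that leaves $V$ for a VN is back two steps later, at a uniformly random node. The VN therefore enters the first-step equation for $T_j$ only through the number $2+\Mean(T_j)$, and it needs no coordinate of its own. Second, that equation holds at every node except the target $j$, and the shifted eigenvector $x\mapsto v_\ell(x)-v_\ell(j)$ vanishes at $j$. After multiplying by it we may sum over all of $V$. This is the usual choice of test function for a Dirichlet problem. Here it yields the coefficient $\ip{T_j}{v_\ell}$ at once, with no linear system left to solve.

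The computation is the same for every $s$, so it also proves the following.

\begin{corollary}\label{cor:many}
For every integer $s\geq0$ and all $i,j\in V$, the walk on $G_s$ satisfies
\begin{align*}
T_j(i)&=\sum_{\ell=1}^{n-1}\frac{\ip{d}{v_\ell}-2(|E|+sn)v_\ell(j)}{\lambda_\ell+s}\big(v_\ell(i)-v_\ell(j)\big),\\
\tau_s(i,j)&=\sum_{\ell=1}^{n-1}\frac{2(|E|+sn)}{\lambda_\ell+s}\big(v_\ell(i)-v_\ell(j)\big)^2.
\end{align*}
\end{corollary}

\xhdr{A Self-Loop at the VN} One convention needs comment. The adjacency matrix that \citet{southern} display for $G_\vn$ has a diagonal entry $1$ at the VN, whereas their proof counts $|E|+n$ edges and hence no loop. Theorem~\ref{thm:main} is exact for the loopless graph, which is the one defined above. With the loop, a small correction is needed.

\begin{corollary}\label{cor:loop}
Modify the walk on $G_\vn$ so that, from the VN, it moves to a uniformly random one of all $n+1$ nodes. Then the commute time between $i,j\in V$ is
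\[
\Big(1+\frac{1}{2(|E|+n)}\Big)\tau_\vn(i,j).
\]
\end{corollary}

For example, when $G$ is a single edge, the commute time between its ends is $2$ without a VN, $4$ with a loopless VN, and $14/3$ with the loop.

\section{Comparing the Proofs}\label{sec:compare}

Theorem~\ref{thm:main} follows quickly if one quotes the join formula of \citet{yang}, the spectral formula for resistance in $G$, and the identity of \citet{chandra}. All of the work then lies in the quoted results. We therefore compare arguments by what they require when traced back to the random walk.

\xhdr{The Original Proof} \citet{southern} quote two theorems, one relating commute time to resistance and one relating resistance to the pseudoinverse. They form the $(n+1)\times(n+1)$ Laplacian $\Lap_\vn$ and construct a full eigenbasis for it, verifying three kinds of eigenvector. They then evaluate the pseudoinverse formula on each of the two graphs.

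\xhdr{The Shortest Earlier Route} One can do better by combining the works in Section~\ref{sec:prelim}. The shortest such proof we know has five steps:
\begin{enumerate}
\item Write the first-step equation on a general graph.
\item Determine the missing value of this equation at the target.
\item Solve the resulting singular system with the pseudoinverse and fix the additive constant.
\item Show that $\Lap_\vn^\dagger$ and $(\Lap+\mathbf{I})^{-1}$ define the same quadratic form on differences of indicators of nodes in $V$.
\item Expand in the eigenbasis of $\Lap$.
\end{enumerate}
Steps 1--3 are the derivation in \citet{rupchin}. Step 4 can be done by grounding the VN or, as in \citet{chebotarev}, by comparing generalized inverses.

\xhdr{The Present Proof} We keep steps 1 and 5, taking the first step directly on $V$, and replace steps 2--4 by the single summation that gives \eqref{eq:coefficient}. No resistance is defined, no matrix is inverted, and $\Lap_\vn$ is never formed. The graphs $G$ and $G_\vn$ are the cases $s=0$ and $s=1$ of one calculation. The final subtraction and averaging are common to all of these proofs, and we carry them out as \citet{southern} do.

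\section{Conclusion}

The change in commute time caused by a VN can be read off from one step of the random walk. The uniform landing point of the jump turns each $\lambda_\ell$ with $\ell\geq1$ into $\lambda_\ell+1$. Its duration of two steps, summed over the $n$ nodes, turns $2|E|$ into $2|E|+2n$. Theorem~\ref{thm:main} is the balance of these two changes.

\xhdr{Limitations and Future Work} The commute-time formulas are known and the individual tools are classical. Our contribution is the shorter derivation. It relies on each VN being joined to every node with equal weight. For a VN attached to only some nodes, the first-step equation is in general no longer diagonal in the eigenbasis of $\Lap$, and a further idea would be needed.

\appendix

\section{Proofs of Results in Section~\ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $x\in V\setminus\{j\}$, the walk on $G_s$ takes one of $d_x+s$ equally likely edges. An edge of $G$ leads to a neighbor in one step. An edge to a VN leads to a uniformly random node of $V$ in two steps. Hence
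\[
(d_x+s)\,T_j(x)=\sum_{y\in N_x}\big(1+T_j(y)\big)+s\big(2+\Mean(T_j)\big),
\]
that is,
\begin{equation}\label{eq:step}
(\Lap T_j)(x)+s\big(T_j(x)-\Mean(T_j)\big)=d_x+2s .
\end{equation}

Let $\ell\geq1$ and multiply \eqref{eq:step} by $v_\ell(x)-v_\ell(j)$. The resulting equality also holds at $x=j$, where it reads $0=0$, so we sum it over all $x\in V$. Each of $(\Lap T_j)(x)$, $T_j(x)-\Mean(T_j)$ and $v_\ell(x)$ sums to zero, the degrees sum to $2|E|$, and $\ip{\Lap T_j}{v_\ell}=\lambda_\ell\ip{T_j}{v_\ell}$. What remains is
\begin{equation}\label{eq:coefficient}
(\lambda_\ell+s)\ip{T_j}{v_\ell}=\ip{d}{v_\ell}-2(|E|+sn)\,v_\ell(j).
\end{equation}

The vector $f=T_j-T_i$ satisfies $f(i)-f(j)=\tau_s(i,j)$. Expand $f$ in the eigenbasis and apply \eqref{eq:coefficient} to both targets. The constant $v_0$ contributes nothing to $f(i)-f(j)$, and the terms $\ip{d}{v_\ell}$ cancel, so
\begin{equation}\label{eq:commute}
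\tau_s(i,j)=\sum_{\ell=1}^{n-1}\ip{f}{v_\ell}\big(v_\ell(i)-v_\ell(j)\big)
=\sum_{\ell=1}^{n-1}\frac{2(|E|+sn)}{\lambda_\ell+s}\big(v_\ell(i)-v_\ell(j)\big)^2 .
\end{equation}
Subtracting the case $s=0$ from the case $s=1$ gives \eqref{eq:pair}, since
\[
\frac{2(|E|+n)}{\lambda_\ell+1}-\frac{2|E|}{\lambda_\ell}=\frac{2(n\lambda_\ell-|E|)}{\lambda_\ell(\lambda_\ell+1)}.
\]
Finally, \eqref{eq:average} follows from $\sum_{i,j}(v_\ell(i)-v_\ell(j))^2=2n\ip{v_\ell}{v_\ell}-2\big(\sum_i v_\ell(i)\big)^2=2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
The second formula is \eqref{eq:commute}. For the first, substitute \eqref{eq:coefficient} into
$T_j(i)=T_j(i)-T_j(j)=\sum_{\ell\geq1}\ip{T_j}{v_\ell}(v_\ell(i)-v_\ell(j))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
At each step from the VN, the walk now returns to $V$ with probability $n/(n+1)$. It does so after $1+1/n$ steps on average, and it still lands uniformly on $V$. So \eqref{eq:step} holds for $s=1$ with right side $d_x+2+1/n$. The added constant is orthogonal to $v_\ell$ and sums to $1$ over $V$. Its only effect on \eqref{eq:coefficient} and \eqref{eq:commute} is therefore to replace $2(|E|+n)$ by $2(|E|+n)+1$.
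\end{proof}

\end{document}
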